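# On the Held-Karp relaxation for the asymmetric traveling salesman problem: a factor of two plus the diameters of the dual sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrality gap of the Held-Karp relaxation of the metric ATSP (Asymmetric Traveling Salesman Problem) is at least 2, and the best published upper bound is about 12.26. We show that every instance has a tour of cost at most twice the Held-Karp bound plus the sum of the diameters of the sets in a laminar optimal dual solution, once these sets are shrunk to be strongly connected. Consequently, the gap is at most $d+1$ on instances whose dual sets are nested at most $d$ deep. It is exactly 2 for $d=1$, a class that contains every instance whose Held-Karp bound equals its assignment bound. The main tool is a new existence theorem for branchings whose imbalance is bounded by an integral submodular function. The proof does not give a polynomial-time algorithm, and it does not improve the worst-case bound when the depth is unbounded.

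## 1. Introduction

In the *metric ATSP* we are given nonnegative costs on the arcs of a complete digraph, satisfying the triangle inequality, and we seek a cheapest directed Hamilton cycle. By shortcutting, it is enough to find a cheapest *tour*, by which we mean a connected spanning multiset of arcs with indegree equal to outdegree at every vertex. The standard lower bound is the linear programming relaxation of Held and Karp [8].

Carr and Vempala [4] asked for the integrality gap of this relaxation. They showed that it would be 4/3 under a strengthening of the 4/3 conjecture for the symmetric problem. Charikar, Goemans and Karloff [5] then proved that the gap is at least 2, and Boyd and Elliott-Magwood [3] gave further examples with the same limit. No larger lower bound is known.

The first constant upper bound is due to Svensson, Tarnawski and Végh [16]. It was improved by Traub and Vygen [17, 18], by Vygen [19], and by Hajiaghayi and Yun [7], whose bound is $12.2604\ldots$. For unweighted digraphs, first treated by Svensson [15], Vygen [19] obtains $3+2\sqrt2$. The strong thin tree theorem [13] gives another route to a constant, through the method of Asadpour et al. [1].

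In this paper we prove an upper bound in which the Held-Karp value appears with the best possible coefficient, namely 2. The bound has one additional term, which is read off from an optimal dual solution and vanishes when no dual set contains another. This determines the gap exactly on a class of instances that contains the extremal examples.

Two ingredients are used. The first is a theorem on branchings (Section 2). A branching can be completed to a tour by a flow that repairs its imbalance, and we show that one can always choose it so that the imbalance of every set obeys a prescribed integral submodular bound. The only hypothesis concerns the number of source components of induced subgraphs.

The second ingredient is a property of tight sets (Section 3). The fractional solution inside a tight set need not satisfy this hypothesis, because some of its flow returns through the outside. We show that any single integral passage through the set makes up for the missing flow. The laminar family can therefore be rounded one level at a time, with at most one additional passage through each set (Section 4).

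The laminar dual, and the idea of contracting a tight set at the price of its diameter, are from [16, 17]. Completing a tree by a flow is from [1]. The branching theorem is in the tradition of the exchange arguments of Win [20] and of Fürer and Raghavachari [6] for undirected trees of small degree. Undirected closed walks of small degree, under conditions on numbers of components, were studied by Jackson and Wormald [10] and by Hasanvand [9].

### 1.1. The relaxation and its dual

Let $V$ be the vertex set, with $|V|\ge2$. We write $\delta^-(S)$ and $\delta^+(S)$ for the sets of arcs entering and leaving $S$. The Held-Karp relaxation minimizes $c\cdot x$ subject to

$$x(\delta^-(v))=x(\delta^+(v))=1\qquad \forall v\in V, \tag{1}$$

$$x(\delta^-(S))\ge 1\qquad \forall\, \emptyset\ne S\subsetneq V, \tag{2}$$

$$x\ge0. \tag{3}$$

Its value is denoted by $LP$, and the cost of an optimal tour by $OPT$. Dropping (2) gives the *assignment bound*.

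We use two standard facts (see [16, 18]). First, for metric costs the value $LP$ is unchanged if (1) is weakened to $x(\delta^-(v))=x(\delta^+(v))$. The dual of this weaker program, which we call *the dual*, is

$$\max \sum_X y_X\quad\text{subject to}\quad \pi_j-\pi_i+\sum_{X:\,ij\in\delta^-(X)}y_X\le c_{ij}\ \ \forall ij,\qquad y\ge0. \tag{4}$$

Here $X$ ranges over all nonempty proper subsets of $V$, singletons included. Second, the dual has an optimal solution whose support is laminar.

The *depth* of a member $X$ of a laminar family is the number of members containing $X$, including $X$ itself. The depth of the family is the largest depth of a member.

Let $x$ satisfy (1)–(3), and let $G$ be the digraph of arcs with $x_e>0$. A set $X$ is *tight* if $x(\delta^-(X))=1$. We call a laminar family $\mathcal L$ *admissible* if every $X\in\mathcal L$ is tight and $G[X]$ is strongly connected.

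Now let $x$ be optimal. A *laminar description* of the instance is an admissible family $\mathcal L$, together with weights $y_X\ge 0$, such that

$$c\cdot z=\sum_{X\in\mathcal L}y_X\,z(\delta^-(X))\quad\text{for every circulation } z \text{ in } G. \tag{5}$$

Taking $z=x$ gives $\sum_X y_X=LP$. Every laminar optimal dual solution yields a laminar description of no greater depth (Lemma 1).

For a path $Q$ and a set $Z$, let $\nu_Q(Z)$ be the number of maximal subpaths of $Q$ inside $Z$, where a single vertex counts as a path. The *diameter* of $X\in\mathcal L$ is

$$D_X=\max_{u,v\in X}\ \min_{Q}\ \sum_{Z\in\mathcal L,\ Z\subsetneq X}y_Z\,\nu_Q(Z),$$

where $Q$ ranges over the paths from $u$ to $v$ in $G[X]$. Thus $D_X=0$ if $X$ contains no other member of $\mathcal L$.

**Theorem 1.** *For every metric ATSP instance and every laminar description $(\mathcal L,y)$ of it,*

$$OPT\ \le\ 2\,LP+\sum_{X\in\mathcal L}D_X\ \le\ \sum_{X\in\mathcal L}\bigl(\operatorname{depth}(X)+1\bigr)\,y_X .$$

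*In particular, if the dual has an optimal solution whose support is laminar of depth at most $d$, then $OPT\le(d+1)\,LP$.*

The same construction gives a statement that does not mention costs.

**Theorem 2.** *Let $x$ satisfy (1)–(3) and let $\mathcal L$ be admissible. Then the support of $x$ carries a tour that enters each $X\in\mathcal L$ at most $\operatorname{depth}(X)+1$ times.*

At depth one the bound is exact.

**Theorem 3.** *The integrality gap is exactly 2 on each of the following classes of metric instances:*

*(i) those whose dual has an optimal solution supported on pairwise disjoint sets;*

*(ii) those whose Held-Karp bound equals their assignment bound.*

Class (ii) is the directed counterpart of the class on which Schalekamp, Williamson and van Zuylen [14] conjecture that the symmetric gap is attained. Theorem 1 improves the bound of [7] for all instances of depth at most 11. It does not settle whether the gap is 2 in general.

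## 2. Branchings of bounded imbalance

Let $H$ be a digraph with node set $N$, and let $R\subseteq N$ be a nonempty set of roots. An *$R$-branching* is an acyclic set $T$ of arcs in which no root has an entering arc and every other node has exactly one, coming from its *parent*. We write $T_v$ for the set consisting of $v$ and its descendants. The *imbalance* of $S\subseteq N$ is

$$d_T(S)=|T\cap\delta^-(S)|-|T\cap\delta^+(S)|.$$

This is a modular function of $S$, and $d_T(N)=0$.

A *source component* of a digraph is a strongly connected component that no arc enters. Let $\sigma(S)$ be the number of source components of $H[S]$ that are disjoint from $R$.

**Theorem 4.** *Let $g$ be an integer-valued submodular function on the subsets of $N$ with $g(\emptyset)=g(N)=0$. If $\sigma(S)\le g(S)$ for every $S\subseteq N$, then there is an $R$-branching $T$ with $d_T(S)\le g(S)$ for every $S\subseteq N$.*

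*Proof.* Since $\sigma(N)=0$, every node is reachable from $R$, so $R$-branchings exist. Put $e_T=d_T-g$, an integer-valued supermodular function, and let

$$\mu=\min_T\max_S e_T(S).$$

Suppose for a contradiction that $\mu\ge1$. Call $T$ *optimal* if it attains this minimum. For an optimal $T$, call $S$ *critical* if $e_T(S)=\mu$. Critical sets are nonempty, and by supermodularity they are closed under union and intersection. Let $M(T)$ be the smallest critical set.

*Exchanges.* Let $T$ be optimal, and let $uv$ be an arc with $u\in M(T)$, $v\notin R$ and $u\notin T_v$. Let $p$ be the parent of $v$. Replacing the arc $pv$ by $uv$ gives an $R$-branching $T'$ with

$$e_{T'}(S)=e_T(S)-[u\in S]+[p\in S]. \tag{6}$$

A set that misses $u$ is not critical for $T$, so its value $e_T$ is at most $\mu-1$. Hence $T'$ is again optimal. We say that this exchange *moves* $v$. For $B\subseteq N$, we call it a *$B$-exchange* if $T_v\subseteq B$.

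Call $B$ a *trap* for an optimal $T$ if $M(T')\subseteq B$ for every $T'$ obtained from $T$ by a sequence of $B$-exchanges, the empty sequence included. The set $N$ is a trap. Choose a smallest set $B$ that is a trap for some optimal branching. Fix such a branching, and let $\mathcal T$ be the set of all branchings obtained from it by $B$-exchanges. Then $B$ is a trap for every member of $\mathcal T$.

**Claim 1.** *The set $B$ is critical for every $T\in\mathcal T$, and in every $B$-exchange applied to a member of $\mathcal T$, the old parent $p$ lies in $B$.*

Let $T\in\mathcal T$. Let $C$ be the largest critical subset of $B$, which exists because $M(T)\subseteq B$. Consider a $B$-exchange from $T$ to $T'$, with $u$ and $p$ as above, and note that $u\in C$. Put $S=M(T')$, so that $S\subseteq B$.

We show that $p\in C$.

- If $u\in S$, then (6) forces $p\in S$ and $e_T(S)=\mu$. Hence $S\subseteq C$ and $p\in C$.
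- If $u\notin S$, then (6) forces $p\in S$ and $e_T(S)=\mu-1$. Also $e_T(S\cap C)\le\mu-1$, since $S\cap C$ misses $u$. Therefore
$$e_T(S\cup C)\ge e_T(S)+e_T(C)-e_T(S\cap C)\ge\mu .$$
So $S\cup C$ is a critical subset of $B$, and again $p\in C$.

Since $u$ and $p$ both lie in $C$, the functions $e_T$ and $e_{T'}$ agree on all supersets of $C$. Thus $C$ is also the largest critical subset of $B$ for $T'$. It follows that $C$ is the same set for all members of $\mathcal T$, and that it contains $M(T)$ for each of them. As $C$-exchanges are $B$-exchanges, $C$ is a trap. By the choice of $B$ we have $C=B$, which proves Claim 1.

**Claim 2.** *For every $T\in\mathcal T$ and $u\in B$ there is a $T'\in\mathcal T$ with $u\in M(T')$ in which $u$ has the same ancestors as in $T$.*

The set $B\setminus\{u\}$ is not a trap for $T$. So some sequence of $(B\setminus\{u\})$-exchanges leads to a $T'$ with $M(T')\not\subseteq B\setminus\{u\}$. These are $B$-exchanges, so $T'\in\mathcal T$ and $M(T')\subseteq B$. Hence $u\in M(T')$. None of the exchanges moves $u$ or an ancestor of $u$. This proves Claim 2.

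*A dead end.* Call $q\in B\setminus R$ a *dead end* of $T$ if its parent is outside $B$ and $T_q\subseteq B$. Consider the branching with which we started. The heads of its arcs entering $B$ lie in distinct components of the branching restricted to $B$. Each such head is a dead end unless an arc of the branching leaves $B$ from its component. So the number of dead ends is at least

$$d_T(B)=g(B)+\mu>\sigma(B).$$

The sets $T_q$ of the dead ends are pairwise disjoint and contain no root. Hence there is a dead end $q$ such that $T_q$ contains no source component of $H[B]$. Since $q$ is reachable in $H[B]$ from some source component, there is a path in $H[B]$ from a node outside $T_q$ to $q$.

The node $q$ is a dead end of every member of $\mathcal T$. Indeed, by Claim 1 it is never moved, and a $B$-exchange can only add nodes of $B$ to $T_q$.

*The contradiction.* Choose $T\in\mathcal T$ and a path $u_0,u_1,\dots,u_k=q$ in $H[B]$ with $u_0\notin T_q$, so that $k$ is as small as possible. Clearly $k\ge1$. By Claim 2 we may assume that $u_0\in M(T)$.

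We have $u_1\in T_q$, either because $k=1$ or by the minimality of $k$. Thus $u_1\notin R$, $T_{u_1}\subseteq T_q\subseteq B$, and $u_0\notin T_{u_1}$. Making $u_0$ the parent of $u_1$ is therefore a $B$-exchange. Since $q$ is never moved, $u_1\ne q$. After the exchange, $u_1$ is not a descendant of $q$, so the path $u_1,\dots,u_k$ contradicts the minimality of $k$. □

As a first illustration, we apply the theorem to arborescences of bounded outdegree. Bansal, Khandekar and Nagarajan [2] obtain the following statement with $b_v+2$ in place of $b_v+1$, and with a polynomial-time algorithm.

**Corollary 1.** *Let $r\in N$, and let $b_v$, $v\in N$, be nonnegative integers. Suppose that some $z\ge0$ satisfies $z(\delta^-(S))\ge1$ for all nonempty $S\subseteq N\setminus\{r\}$, and $z(\delta^+(v))\le b_v$ for all $v$. Then there is a spanning arborescence rooted at $r$ in which every $v$ has outdegree at most $b_v+1$.*

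*Proof.* Let $R=\{r\}$. Put $g(\emptyset)=0$, and $g(S)=b(N\setminus S)$ for $S\ne\emptyset$. This function is submodular. Every arc entering a source component of $H[S]$ comes from outside $S$, so $\sigma(S)\le z(\delta^-(S))\le g(S)$. Apply Theorem 4, and read its conclusion at $S=N\setminus\{v\}$. □

## 3. Tight sets

### 3.1. Laminar descriptions

The first two lemmas are essentially from [17]. We include their short proofs because we need to keep track of the depth.

**Lemma 1.** *If the dual has an optimal solution whose support is laminar of depth at most $d$, then the instance has a laminar description of depth at most $d$.*

*Proof.* Let $x$ be optimal for (1)–(3). It is then also optimal for the weaker program. By complementary slackness, the sets in the support of $y$ are tight, and (4) holds with equality on $G$. The potentials cancel on circulations, which gives (5).

For each $X$ in the support, let $X'$ be a source component of $G[X]$. In $G$ we have $\delta^-(X')\subseteq\delta^-(X)$. Since $x(\delta^-(X'))\ge1=x(\delta^-(X))$, these two sets of arcs are equal. So we may transfer the weight $y_X$ to $X'$ without disturbing (5), and $X'$ is tight and strongly connected.

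If $Y\subseteq X$, then $Y'$ is strongly connected, so it is either contained in $X'$ or disjoint from it. The new family is therefore laminar. The members of a chain in the new family come from distinct, pairwise intersecting members of the old one. Hence the depth does not increase. □

For the rest of this section and the next, $x$ satisfies (1)–(3) and $\mathcal L$ is admissible. We add all singletons to $\mathcal L$, giving the new ones weight zero. By (1) the family remains admissible. The depths and diameters of the original members do not change, and the new members have diameter zero.

Let $X\in\mathcal L\cup\{V\}$ with $|X|\ge2$. The *children* of $X$ are the maximal members of $\mathcal L$ properly contained in $X$. They partition $X$. Let $H_X$ be the digraph obtained from $G[X]$ by contracting each child to a node, keeping parallel arcs and deleting loops. It is strongly connected.

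**Lemma 2.** *For $X\in\mathcal L$ and $u,v\in X$, there is a path $Q$ from $u$ to $v$ in $G[X]$ with $\nu_Q(Z)\le1$ for all $Z\in\mathcal L$ with $Z\subseteq X$.*

*Proof.* This is trivial if $|X|=1$. Otherwise take a simple path in $H_X$ from the child containing $u$ to the child containing $v$. Complete it inside each of its nodes by induction. □

### 3.2. Rounding one level

A *passage* through $X\in\mathcal L$ is a pair $(e,f)$ of arcs of $G$ with $e\in\delta^-(X)$ and $f\in\delta^+(X)$. If $|X|\ge2$, a *route* for the passage is a simple path in $H_X$ from the child containing the head of $e$ to the child containing the tail of $f$. A route may consist of a single node.

**Lemma 3.** *Suppose that either $X=V$ and $R$ consists of one child of $V$, or $X\in\mathcal L$, $|X|\ge2$, and $R$ is the node set of a route for some passage through $X$. Then there is a multiset $F_X$ of arcs of $H_X$ such that*

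*(i) indegree equals outdegree at every node of $H_X$;*

*(ii) $F_X$ contains an $R$-branching;*

*(iii) nodes in $R$ have indegree at most 1, and all other nodes have indegree 1 or 2.*

*Proof.* Let $N$ be the node set of $H_X$. For $S\subseteq N$, let $W(S)$ be the set of nodes outside $S$ that receive an arc from $S$, and put $g(S)=|W(S)|$. The function $|S\cup W(S)|$ is a coverage function and $|S|$ is modular, so $g$ is submodular. Also $g(\emptyset)=g(N)=0$.

We verify that $\sigma\le g$. Let $K_1,\dots,K_s$ be the source components of $H_X[S]$ that are disjoint from $R$. Identify sets of nodes with their unions in $V$, and take all cuts in $G$.

Every arc entering some $K_i$ comes from outside $S$. Every arc leaving $S$ either enters a node of $W(S)$, which is a tight set, or leaves $X$. Hence

$$s\le\sum_{i=1}^s x(\delta^-(K_i))\le x(\delta^-(S))=x(\delta^+(S))\le g(S)+x\bigl(\delta^+(S)\cap\delta^+(X)\bigr). \tag{7}$$

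If $X=V$, the last term is zero and we are done.

Otherwise the last term is at most 1. Suppose that $s>g(S)$. Since $s$ and $g(S)$ are integers, the last term equals 1 and equality holds throughout (7). As $x$ is positive on $G$, this has two consequences:

- every arc of $G$ leaving $X$ has its tail in $S$;
- every arc of $G$ entering $S$ has its head in some $K_i$.

Let $(e,f)$ be the passage whose route defines $R$. The tail of $e$ is outside $S$, and the tail of $f$ is in $S$. So $e$, or some arc of the route, enters $S$. The head of this arc lies in a node of $R$ and also in some $K_i$, a contradiction.

Theorem 4 now gives an $R$-branching $T$ with $d_T\le g$. For each node $u$ we have

$$-d_T(u)=d_T(N\setminus\{u\})\le g(N\setminus\{u\})\le1.$$

Form a bipartite graph with $1+d_T(u)$ copies of each node $u$ on the left, and $N$ on the right. Join each copy of $u$ to $u$ and to its out-neighbors in $H_X$. Both sides have $|N|$ vertices, since $d_T(N)=0$. The copies of the nodes of $S$ number

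$$|S|+d_T(S)\le|S\cup W(S)|,$$

so Hall's condition holds and there is a perfect matching.

Let $J$ contain one arc $uv$ for each copy of $u$ that is matched to a node $v\ne u$. Put $\lambda_v=1$ if $v$ is matched to one of its own copies, and $\lambda_v=0$ otherwise. In $J$, the node $v$ has indegree $1-\lambda_v$ and outdegree $1+d_T(v)-\lambda_v$. In $T$, its indegree exceeds its outdegree by $d_T(v)$. So the multiset union $F_X=T+J$ satisfies (i)–(iii). □

## 4. The main construction

We now assemble the levels. Working from $V$ downwards, we give every $X\in\mathcal L$ one *principal* passage $(e_X,f_X)$ and at most one *extra* passage. Different copies of an arc are regarded as different arcs.

*The top level.* Apply Lemma 3 to $V$, with any child as the root. The root has indegree exactly 1 in $F_V$, because a branching arc leaves it. At each child, pair the entering arcs of $F_V$ with the leaving arcs. This gives one or two passages through the child. Declare one of them principal and the other, if present, extra.

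*Lower levels.* Let $X\in\mathcal L$ with $|X|\ge2$, and suppose that its principal passage has been chosen. Choose a route $P_X$ for this passage, and let $R$ be its node set. Consecutive arcs of the sequence $e_X,P_X,f_X$ form a passage through each child in $R$. Declare these passages principal.

Next take $F_X$ from Lemma 3 and pair its arcs at each child. A child in $R$ receives at most one further passage, which is declared extra. A child outside $R$ receives one or two passages. One is declared principal and the other, if present, extra.

*Extra passages.* For each $X$ with an extra passage $(e'_X,f'_X)$, choose any path $Q_X$ in $G[X]$ from the head of $e'_X$ to the tail of $f'_X$.

Let $F$ be the multiset union of all the $F_X$, $P_X$ and $Q_X$, viewed as arcs of $G$.

**Lemma 4.** *For every choice of the paths $Q_X$, the multiset $F$ is a tour. For every $Z\in\mathcal L$,*

$$|F\cap\delta^-(Z)|=1+\sum_{X}\nu_{Q_X}(Z), \tag{8}$$

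*where the sum is over those $X\in\mathcal L$ that contain $Z$, possibly $X=Z$, and have an extra passage.*

*Proof.* Let $A_X=\emptyset$ if $X$ is a singleton. Otherwise let

$$A_X=P_X+F_X+\sum_{Y\text{ a child of }X}(A_Y+Q_Y),$$

where $P_V$ is empty, and $Q_Y$ is empty if $Y$ has no extra passage. Thus $F=A_V$.

We show by induction that, for $X\in\mathcal L$, the multiset $A_X$ connects $X$ and has the same difference of outdegree and indegree at each vertex as a walk from the head of $e_X$ to the tail of $f_X$.

Each child $Y$ is connected by $A_Y$. The route connects the children in $R$, and the branching in $F_X$ connects the other children to them. So $A_X$ connects $X$.

For the degrees, note that the arcs of $e_X$, $P_X$, $f_X$ and $F_X$ at a child $Y$ are partitioned into its passages. The principal passage is completed by $A_Y$, and the extra passage by $Q_Y$. So the only imbalances that remain in $A_X$ are those caused by omitting $e_X$ and $f_X$. This completes the induction. The same argument at $V$ shows that $F$ is a tour.

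It remains to count the arcs entering $Z$. Such an arc either lies on some $Q_X$ with $X\supsetneq Z$, or belongs to $P_{X'}+F_{X'}$ for some $X'\supsetneq Z$. In the second case it is the entering arc of a passage through the child $X$ of $X'$ that contains $Z$.

If that passage is principal, the arc is $e_X$ and its head lies in $Z$. The construction hands $e_X$ down as the principal entering arc of the child containing its head, and so on down to $Z$. So the arc is $e_Z$. This accounts for the term 1 in (8).

The remaining arcs are those of the form $e'_X$ or on $Q_X$, for some $X\supseteq Z$. For each such $X$, exactly $\nu_{Q_X}(Z)$ of them enter $Z$. □

*Proof of Theorem 2.* Choose each $Q_X$ by Lemma 2. Then every term of the sum in (8) is at most 1, and there are at most $\operatorname{depth}(Z)$ terms. □

*Proof of Theorem 1.* Choose each $Q_X$ to attain the minimum in the definition of $D_X$ for its two ends. By (5) and (8), and since $\nu_{Q_X}(X)=1$,

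$$c(F)=\sum_Z y_Z\,|F\cap\delta^-(Z)|\le\sum_Z y_Z+\sum_X(y_X+D_X)=2\,LP+\sum_X D_X .$$

Shortcutting $F$ gives the first inequality. By Lemma 2, $D_X\le\sum_{Z\subsetneq X}y_Z$. Hence

$$\sum_X D_X\le\sum_Z\bigl(\operatorname{depth}(Z)-1\bigr)\,y_Z,$$

which gives the second inequality. The last assertion follows from Lemma 1. □

The proof of Theorem 3 needs a matching lower bound. The examples below are a variant of the recursive constructions in [3, 5]; see also [12]. We give a proof in order to confirm that they belong to class (ii).

**Lemma 5.** *For all positive integers $k$ and $m$ there is a metric instance whose Held-Karp bound and assignment bound both equal $k(m+1)$, and for which $OPT\ge(2m-2)k-m$.*

*Proof of Theorem 3.* The upper bound for class (i) is Theorem 1 with $d=1$.

We show that class (ii) is contained in class (i). Consider the program that minimizes $c\cdot z$ over circulations $z\ge0$ with $z(\delta^-(v))\ge1$ for all $v$. This is a network flow problem, so it has an integral optimum. Each component of that optimum has at least two vertices and can be shortcut to a cycle. So the value of the program is at least the assignment bound.

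An optimal dual solution of this program is feasible for (4) and is supported on singletons. If the assignment bound equals $LP$, this solution is optimal for (4).

Finally, Lemma 5 shows that the gap on class (ii) is at least 2, by letting $k$ and $m$ tend to infinity. □

*Proof of Lemma 5.* A *link* is a pair of opposite arcs. We build a digraph in $k$ rounds. Some vertices are *open*. An open vertex $z$ has a left link to a vertex $a$ and a right link to a vertex $b$, and no other arcs. Initially there are two vertices, one of them open, and both of its links go to the other vertex.

In each round, every open vertex $z$ is replaced by a chain

$$v_0,z_1,v_1,\dots,z_m,v_m,$$

with a link between consecutive vertices. The arcs $az$ and $zb$ are attached to $v_0$, and the arcs $bz$ and $za$ are attached to $v_m$. The vertices $z_1,\dots,z_m$ are open, and we call them the successors of $z$.

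The vertices $v_i$ created in round $j+1$ receive weight $m^{-j}$, for $j=0,\dots,k-1$. All other vertices have weight zero. Round $j+1$ creates $m^j$ chains, so the total weight is $k(m+1)$. Let $c_{uv}$ be the least weight of a path from $u$ to $v$ in the final digraph, not counting $u$. These costs are metric.

*The fractional value.* Every vertex has indegree and outdegree 2. We check by induction that the underlying graph is 4-edge-connected. Consider the replacement of one vertex $z$, and a cut in the new graph.

- If the cut does not split the chain, it is a cut of the old graph.
- If it splits only the chain, it is a cut of a doubled cycle.
- If it splits both the chain and the rest, it contains at least two edges of the chain. It also contains at least two edges of the rest, because deleting a vertex of degree 4 from a 4-edge-connected graph leaves a 2-edge-connected graph.

So the value $1/2$ on every arc satisfies (1)–(3), at cost at most $k(m+1)$. On the other hand, $c_{uv}$ is at least the weight of $v$, so the assignment bound is at least $k(m+1)$. Hence both bounds equal $k(m+1)$.

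*The integral value.* A Hamilton cycle expands to a tour $F$ of the digraph. Its cost is the sum over all vertices of weight times indegree in $F$.

Consider a vertex $z$ that was open at some stage, identified with the set that eventually replaces it. Call $z$ *odd* if $F(az)-F(zb)$ is odd. If $z$ was replaced by a chain, this difference is the net flow of $F$ along every link of the chain. So the number of arcs of $F$ in each of these links has the parity of $z$. Since $F$ is connected, at most one of the links is unused.

Let $s_i$ and $t_i$ be the numbers of arcs of $F$ in the left and right links of $z_i$. The two links carry the same net flow, so $z_i$ is odd exactly when $(s_i-t_i)/2$ is odd. If both links are used, then

$$\frac{s_i+t_i}{2}\ \ge\ 2+[z_i\text{ odd}]-[z\text{ odd}]. \tag{9}$$

Indeed, $s_i,t_i\ge1$ if $z$ is odd and $s_i,t_i\ge2$ otherwise, and $|s_i-t_i|\ge2$ if $z_i$ is odd. An unused link affects only one index $i$, and for that index (9) fails by at most 2.

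Every link of the chain meets exactly one $z_i$ and exactly one of $v_0,\dots,v_m$. Therefore the indegrees of $v_0,\dots,v_m$ sum to at least

$$2m-2+\#\{i: z_i\text{ odd}\}-m\,[z\text{ odd}].$$

Let $p_j$ be the fraction of odd vertices among those open after $j$ rounds. The vertices created in round $j+1$ then contribute at least $2m-2+m(p_{j+1}-p_j)$ to the cost. Summing over $j=0,\dots,k-1$ gives at least $(2m-2)k-m$. □

## 5. Remarks

Carr and Vempala [4] point out that their reduction to the symmetric problem seems to work only at the constant 4/3, because only there can they ensure that every 1-edge is used once or twice. The restriction on the constant disappears if the exclusion of leaves is replaced by the exclusion of U-turns.

Say that an undirected Eulerian graph (connected and spanning, with multiple copies of edges allowed) is *U-turn-free* if it has an Euler tour that never uses two copies of the same edge consecutively. Such a graph is leafless in the sense of [4].

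For $x$ satisfying (1)–(3), let $x^s$ be the undirected point obtained by the usual vertex splitting [11]. Each vertex $v$ becomes an edge $v^-v^+$ of value 1, and each arc $uv$ becomes an edge $u^+v^-$ of value $x_{uv}$.

**Proposition 1.** *For every $r\ge1$, the integrality gap of the metric ATSP is at most $r$ if and only if, for every $x$ satisfying (1)–(3), the vector $rx^s$ is a convex combination of U-turn-free Eulerian graphs.*

*Proof.* By Theorem 3 of [4] and convexity, the gap is at most $r$ if and only if every $rx$ is a convex combination of tours. Splitting the vertices of a tour gives a U-turn-free Eulerian graph, which proves one direction.

Conversely, in a U-turn-free Eulerian graph the edge $v^-v^+$ is used at most as often as all other edges at $v^-$ together, and likewise at $v^+$. In $rx^s$ these inequalities hold with equality. So they hold with equality in every graph of the combination. Contracting the edges $v^-v^+$ and restoring the directions then turns each of these graphs into a tour. □

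Theorem 2, applied to the family of singletons, shows that the support of $x^s$ always carries a U-turn-free Eulerian graph that uses every edge $v^-v^+$ once or twice. What it does not control is how often the fractional edges are used on average.

The term $\sum_X D_X$ in Theorem 1 has a single source. The extra passage through $X$ may enter and leave at arbitrary vertices, and the construction makes no use of it inside $X$. To remove the term by this method, one would have to choose the flows of different levels together, for instance with the arc capacities $x$ in place of unit node capacities. Our proof of Theorem 4 does not allow this, because it uses the integrality of $g$ to ensure that an exchange preserves optimality.

Finally, the proof of Theorem 4 gives no polynomial bound on the number of exchanges. A polynomial-time version would turn Theorems 1 and 3 into approximation algorithms.
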